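# A NOTE ON THE COST OF UNEVEN PRODUCTIONS IN THE INFERENCE OF TERMINAL-FIXED LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal-fixed even linear languages can be inferred from positive samples in linear time. This note determines how much data is needed when finitely many further shapes of productions $A\to uBv$, $uv\ne\lambda$, are admitted. Over $m$ terminals, the optimal worst-case size of positive characteristic samples is polynomial if nothing is added, and $2^{m^{\Theta(1)}}$ if only even shapes are added. If any uneven shape is added, it is $BB(m^{\Theta(1)})$, where $BB$ is the busy beaver function. A single production $S\to cS$ suffices for this last lower bound.

**Key Words and Phrases:** grammatical inference, linear language, terminal-fixed grammar, characteristic sample, undecidability.

## 1. Introduction

Mäkinen [8] calls an even linear grammar terminal-fixed if the terminals $a$ and $b$ of a production $A\to aBb$ determine both $A$ and $B$. Building on Takada's control sets [12], he infers the corresponding languages from positive samples in linear time. Further inferable classes of even linear languages were found by Koshiba, Mäkinen and Takada [6], and by Sempere and García [11].

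The facts about Szilard languages used in [8] hold for all linear grammars, and the definition of a terminal-fixed grammar makes sense for all of them. It is therefore natural to ask how far the form $A\to aBb$ can be relaxed. We fix a finite set of admissible *shapes* $(\mathrm{len}(u),\mathrm{len}(v))\neq(0,0)$ for productions $A\to uBv$. As in [8], each alphabet then carries only finitely many languages, so we study the cost of inference as the number $m$ of terminals grows. Update time alone is a weak measure, since an algorithm may postpone its work [9]. We measure the worst-case size of positive characteristic samples [3], and obtain the following classification.

| Shapes admitted besides $(1,1)$ | Optimal sample size |
|---|---|
| none | $O(m^6)$ |
| at least one, all of the form $(e,e)$ | $2^{m^{\Theta(1)}}$ |
| some $(i,j)$ with $i\ne j$ | $BB(m^{\Theta(1)})$ |

The last quantity eventually exceeds every recursive function. Its lower bound holds for non-computable learners and with negative examples. It needs at most three uneven productions, and for the shape $(1,0)$ only $S\to cS$. If one even production may be arbitrarily long, there is no recursive bound even over a fixed alphabet.

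The closest earlier result is de la Higuera's [3]. He deduced from the undecidability of equivalence that unrestricted linear grammars have no polynomial characteristic samples. Suitable restrictions restore polynomial samples in spite of uneven productions. This is so for deterministic linear grammars, with positive and negative examples [4], and for linear languages substitutable under a fixed finite typing, with positive examples [7]. We show that being terminal-fixed is not such a restriction.

We use de la Higuera's argument and the classical idea of generating invalid computations [2]. The classical grammars guess an error and remember it in a nonterminal. A terminal-fixed grammar cannot do so, because the terminals just generated determine the nonterminal. Our grammars keep the guess in the displacement between the two ends of the word. Head positions replace states in a related way in stateless multihead automata [5].

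## 2. Notations and preliminaries

We consider linear grammars with *continuing* productions $A\to uBv$, where $uv\ne\lambda$, and *terminating* productions $A\to a$ and $A\to ab$. The empty word $\lambda$ is disregarded. A continuing production is *even* if $\mathrm{len}(u)=\mathrm{len}(v)$, and *uneven* otherwise. The mirror image of a word $w$ is $\tilde w$.

A grammar is *terminal-fixed* if the pair $(u,v)$ of a continuing production $A\to uBv$ determines $A$ and $B$. It is *almost terminal-fixed* if the pair determines $B$. Useless symbols are permitted; removing them preserves both properties.

Throughout, $\Omega$ is a fixed finite set of shapes containing $(1,1)$, and constants may depend on $\Omega$. Let $TF_\Omega(m)$ be the class of languages over a given $m$-letter alphabet generated by terminal-fixed grammars with shapes in $\Omega$. All our results also hold for almost terminal-fixed grammars, since the upper bounds use only the weaker property and the examples have the stronger one.

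A reduced almost terminal-fixed grammar has at most $1+\sum_{(i,j)\in\Omega}m^{i+j}$ nonterminals. Hence its size is $m^{O(1)}$, and the class contains at most $2^{m^{O(1)}}$ languages.

A *learner* is any function, computable or not, from finite samples to grammars. A finite set $F\subseteq L$ is a *characteristic sample* of $L$ if the learner returns a grammar for $L$ on every finite sample between $F$ and $L$. Its *size* is the sum of the lengths of its words. When negative examples are allowed, samples consist of correctly labelled words and the definition is otherwise unchanged.

Let $\sigma_\Omega(m)$ be the least $s$ such that some learner has a positive characteristic sample of size at most $s$ for every language in $TF_\Omega(m)$. The following facts are standard (cf. [1,3]).

**Lemma 1.**

(1) If $L'\subsetneq L$ have characteristic samples for the same learner, then one of these samples contains a word of $L\setminus L'$. For positive samples, it is the sample of $L$.

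(2) Suppose that each $L$ in a class has a finite subset $F_L$ such that every language of the class containing $F_L$ contains $L$. Then the sets $F_L$ are characteristic samples for a single learner.

*Proof.* (1) Otherwise the union of the two samples is a sample of both languages, and the learner must return both on it. (2) Return the least language of the class containing the sample, whenever there is one. ∎

Finally, $BB(r)$ is the largest number of steps taken by a halting $r$-state, two-symbol Turing machine started on a blank tape. It eventually exceeds every recursive function [10].

## 3. Even productions

A nonempty word has a unique factorization $a_1\cdots a_n\,\zeta\, b_n\cdots b_1$, where the $a_r$ and $b_r$ are letters and $\zeta$ has length 1 or 2. Its *trace* is the sequence of $n+2$ symbols
$$\triangleright\,(a_1,b_1)\cdots(a_n,b_n)\,\zeta .$$

Let $\Omega=\{(1,1)\}$ and $L\in TF_\Omega(m)$. For every two symbols that are consecutive in a trace of $L$, put into $F_L$ a shortest word of $L$ exhibiting them. There are $O(m^4)$ such words. Each has length $O(m^2)$, since repetitions of nonterminals can be cut out of the derivation before and after the productions concerned.

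Suppose that another grammar of the class generates $F_L$. In it, each pair $(a,b)$ determines the next nonterminal, and $\triangleright$ determines the start symbol. If $\tau\tau'$ occurs in a trace of $L$, the sample shows that the nonterminal determined by $\tau$ has a production generating $\tau'$. Chaining these productions derives every word of $L$. Lemma 1(2) now gives

**Theorem 1.** If $\Omega=\{(1,1)\}$, then $\sigma_\Omega(m)=O(m^6)$.

A second even shape makes the samples exponential.

**Theorem 2.** If all shapes in $\Omega$ are even and $(e,e)\in\Omega$ for some $e\ge2$, then
$$2^{\lfloor m^2/(2e)\rfloor}\le\sigma_\Omega(m)\le 2^{m^{O(1)}}.$$

*Proof.* Splitting productions into pairs shows that the traces of a language in the class are accepted by a nondeterministic finite automaton with $m^{O(1)}$ states. By the subset construction, a nonempty difference $L\setminus L'$ of two such languages contains a word of length $2^{m^{O(1)}}$. Put one such word into $F_L$ for every $L'\not\supseteq L$. Lemma 1(2) gives the upper bound.

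For the lower bound let $n=\lfloor m^2/(2e)\rfloor$. Choose blocks $P_{r,\beta}$, for $1\le r\le n$ and $\beta\in\{0,1\}$, each consisting of $e$ terminal pairs, with all $2ne$ pairs distinct. Fix a letter $a$, and let $L$ consist of the $2^n$ words with traces $\triangleright P_{1,\beta_1}\cdots P_{n,\beta_n}a$.

To generate $L$, take nonterminals $U_0,\dots,U_n$, with start symbol $U_0$, and the production $U_n\to a$. Generate each $P_{r,\beta}$ by a separate chain of $e$ productions of shape $(1,1)$ leading from $U_{r-1}$ to $U_r$.

Now fix $w\in L$, given by $\beta_1,\dots,\beta_n$. Add nonterminals $E_0,\dots,E_n$ and make $E_0$ the start symbol. Give $E_{r-1}$ two productions of shape $(e,e)$. One generates $P_{r,\beta_r}$ and leads to $E_r$, and the other generates $P_{r,1-\beta_r}$ and leads to $U_r$. Give $E_n$ no productions. The resulting language is $L\setminus\{w\}$.

All these grammars are terminal-fixed. By Lemma 1(1), the characteristic sample of $L$ contains every $w\in L$. ∎

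## 4. Checking a computation without memory

Let $M$ be a deterministic Turing machine with a one-way infinite tape and blank symbol $\square$. It starts in state $q_0$ on the first cell of a blank tape, never falls off the tape, and runs forever, possibly idling. It has a distinguished state $q_f$. We say that $M$ *signals* $k\ge0$ at step $s\ge1$ if after $s$ steps it scans the first cell in state $q_f$ and its tape begins with $\square1^k\square$.

Let $\Gamma$ consist of the tape symbols, the pairs (state, tape symbol), and a separator $\ddagger$. Take three further symbols $\vdash,\circ,\dashv$. For $n\ge2$, the *history of width $n$* is
$$y_0y_1y_2\cdots\;=\;\vdash\circ^{\,n-1}\dashv\rho_0\ddagger\rho_1\ddagger\rho_2\cdots .$$
Here $\rho_s$ describes the first $n-1$ cells after $s$ steps, with the state attached to the scanned cell. If the head leaves these cells, it disappears and the rows no longer change. Put $y_{-1}=\ddagger$. Then
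$$y_{r+n}=f(y_{r-1},y_r,y_{r+1})\qquad(r\ge0)$$
for a function $f$ independent of $n$. Namely,
$$f(\ddagger,\vdash,\circ)={\dashv},\quad f(\vdash,\circ,\cdot)=(q_0,\square),\quad f(\circ,\circ,\cdot)=\square,\quad f(\cdot,\dashv,\cdot)=f(\cdot,\ddagger,\cdot)=\ddagger,$$
and the transition table supplies the values within the rows. On meaningless triples $f$ is arbitrary.

Define a directed graph $\Delta$ from the language $\ddagger\vdash\circ^+\dashv\Gamma^*$. Its vertices are the factors of length two and its edges are the factors of length three. The edge $x=\alpha\beta\gamma$ leads from $\alpha\beta$ to $\beta\gamma$, and we set
$$\mathrm{mid}(x)=\beta,\qquad \mathrm{new}(x)=f(\alpha,\beta,\gamma).$$
The initial vertex $Q_0={\ddagger\vdash}$ has no incoming edges, and every path from it spells a prefix of a word of this language. Let $h_0\cdots h_k$ be the path spelling $\ddagger(q_f,\square)1^k\square$.

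A *certificate for $k$* consists of integers $R\ge0$ and $n>k$ and a path $x_0\cdots x_{R+n}$ from $Q_0$ such that $x_R\cdots x_{R+k}=h_0\cdots h_k$ and
$$\mathrm{new}(x_r)=\mathrm{mid}(x_{r+n})\qquad(0\le r<R).\tag{1}$$

**Lemma 2.** If $M$ signals $k$, there is a certificate for $k$. If there is a certificate for $k$ with parameter $R$, then $M$ signals $k$ within $R$ steps.

*Proof.* For the first claim, follow a sufficiently wide history in $\Delta$.

For the second, let the path spell $y_{-1}y_0\cdots y_{R+n+1}$. Since $x_0\ne h_0$, we have $R\ge1$. Equation (1) for $r=0$ gives $y_n={\dashv}$. Hence $n\ge2$ and $y_0\cdots y_n={\vdash\circ^{n-1}\dashv}$. The other equations determine each $y_{r+n}$, $r<R$, from earlier symbols. Thus $y_0\cdots y_{R+n-1}$ is a prefix of the history of width $n$.

As $y_{R-1}=\ddagger$, also $y_{R+n-1}=\ddagger$. The word $y_R\cdots y_{R+k+1}=(q_f,\square)1^k\square$ contains no separator, so it lies inside this prefix. It therefore begins a row $\rho_s$ with $1\le s\le R$. This row contains the head, so it describes the true tape. ∎

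We next construct an even linear grammar that can detect one violation of (1). Fix integers $i>j\ge0$, which will be the uneven shape. Identify the symbols of $\Gamma\cup\{\vdash,\circ,\dashv\}$ with the numbers $1,\dots,\nu$, and put
$$\delta=i-j,\qquad p=\mathrm{lcm}(i,\delta),\qquad \ell=p(\nu+1).$$

The terminals are the edges of two disjoint graphs. The *right graph* is obtained by subdividing each edge $x$ of $\Delta$ into consecutive edges $(x,0),\dots,(x,\ell-1)$. Let $\Theta$ be its set of edges. The *left graph* has the edges
$$c_r:C_r\to C_{r+1},\qquad \sharp:C_{j+1}\to D_1,\qquad d_r:D_r\to D_{r+1},\qquad \flat:D_0\to Z.$$
Subscripts of $c$ and $C$ are taken modulo $i$, and those of $d$ and $D$ modulo $\ell$. Two kinds of pairs are *forbidden*:

- $(\sharp,(x,e))$, when $p\mid e$ and $e\ne p\cdot\mathrm{new}(x)$;
- $(\flat,(x,e))$, when $e=p\cdot\mathrm{mid}(x)$.

For each left edge $a:P\to P'$ and right edge $b:Q\to Q'$ with $(a,b)$ not forbidden, the grammar $G$ has the production
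$$[P,Q]\to a\,[P',Q']\,b.$$
All the nonterminals $[Z,Q']$ are identified with a single nonterminal $Z$. It has the productions $Z\to aZb$, $Z\to ab$ and $Z\to a$ for $a,b\in\Theta$, and so generates $\Theta^+$. The start symbol will be chosen later.

Let $\eta=(h_0,0)(h_0,1)\cdots(h_k,0)$ consist of the first $k\ell+1$ edges of the subdivision of $h_0\cdots h_k$, and let it lead from $Q$ to $Q'$. The grammar $G_k$ is $G$ with the additional even production
$$\pi_k:\ [C_{j+1},Q]\to\sharp\, d_1\cdots d_{k\ell}\,[D_1,Q']\,\tilde\eta .$$
An edge determines its endpoints, so $G$ is terminal-fixed. So is $G_k$, because the outermost pair $(\sharp,(h_0,0))$ of $\pi_k$ is forbidden. Note that $\pi_0$ has shape $(1,1)$.

For $t\ge0$ put $A_t=[C_{j+1-t},Q_0]$ and $\gamma_t=c_{j+1-t}\cdots c_j$, a word of length $t$. A *body* is a word
$$w=\sharp\, d_1\cdots d_{n\ell-1}\,\flat\,\tilde\xi,\qquad n\ge1,\quad \xi=\xi_0\xi_1\cdots\in\Theta^*.$$
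Every terminal word derived from $[C_r,Q_0]$ in $G_k$ has the form $\gamma_tw$, where $w$ is a body and $A_t=[C_r,Q_0]$.

We say that $t$ *fits* $w$ if $A_t\Rightarrow^*\gamma_tw$ in $G$. We say that $t$ is *critical* for $w$ if such a derivation exists in $G_k$ but not in $G$. A pair $(w,T)$ is *flawless* if $T$ is critical for $w$ and no multiple of $p$ in $[0,T]$ fits $w$.

Changing $t$ slides the markers $\sharp$ and $\flat$ along $\xi$ at a constant distance from each other. The next lemma says that this tests all the equations (1).

**Lemma 3.**

(1) If $T$ is critical for $w$, then $p\mid T$, and every $t\in[0,T]$ not divisible by $p$ fits $w$.

(2) A flawless pair exists if and only if $M$ signals $k$. If $(w,T)$ is flawless, then $M$ signals $k$ within $T$ steps.

*Proof.* Read $\gamma_tw$ from both ends. We see that $t$ fits $w$ exactly when

(a) $\mathrm{len}(\xi)>t+n\ell+1$ and $\xi_0\cdots\xi_{t+n\ell}$ is a path from $Q_0$, and

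(b) neither $(\sharp,\xi_t)$ nor $(\flat,\xi_{t+n\ell})$ is forbidden.

Along a path from $Q_0$ we can write $\xi_{r\ell+e}=(x_r,e)$ for $0\le e<\ell$, where $x_0x_1\cdots$ is a path in $\Delta$.

If a derivation uses $\pi_k$, then (b) fails. Hence $T$ is critical exactly when $A_T$ derives $\gamma_Tw$ using $\pi_k$. This means that (a) holds for $t=T$, that $n>k$, and that $T=R\ell$ with $x_R\cdots x_{R+k}=h_0\cdots h_k$. In particular $p\mid T$.

Let $T$ be critical and $t=r\ell+e<T$, with $0\le e<\ell$. Condition (a) passes from $T$ to $t$, and the pairs in (b) are $(\sharp,(x_r,e))$ and $(\flat,(x_{r+n},e))$. If $p\nmid t$, neither is forbidden. This proves part (1).

If $p\mid t$, then $t$ fits exactly when
$$e=p\cdot\mathrm{new}(x_r)\quad\text{and}\quad\mathrm{new}(x_r)\ne\mathrm{mid}(x_{r+n}).$$
Since $p\cdot\mathrm{new}(x_r)<\ell$, the first condition is met by some $t<T$ for every $r<R$. Thus $(w,T)$ is flawless exactly when $R$, $n$ and $x_0\cdots x_{R+n}$ form a certificate. Every certificate arises in this way: take its subdivided path as $\xi$ and put $T=R\ell$. Part (2) now follows from Lemma 2. ∎

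## 5. Uneven productions

Uneven productions let different derivations of one word choose different values of $t$. For $j=0$ this is immediate. For $j>0$ an uneven production also consumes letters on the right, so a word may allow too few values of $t$ to test all of (1). We arrange that such words are always generated without $\pi_k$.

**Lemma 4.** From $M$ and $i>j\ge0$ one can construct a grammar $H$ with the following properties.

(1) All continuing productions have shape $(1,1)$, except for one (if $j=0$) or three (if $j>0$) of shape $(i,j)$.

(2) $H$ is terminal-fixed, and so is each grammar $H_k$ obtained by adding $\pi_k$.

(3) $L(H_k)\ne L(H)$ if and only if $M$ signals $k$. If $W\in L(H_k)\setminus L(H)$, then $M$ signals $k$ within $\mathrm{len}(W)$ steps.

*Proof.* By Lemma 3(2), part (3) follows from two claims. Every $W\in L(H_k)\setminus L(H)$ yields a flawless pair $(w,T)$ with $T\le\mathrm{len}(W)$, and every flawless pair yields such a word.

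*Case $j=0$.* Here $p=i$. Take $S=A_0$ as the start symbol and add $S\to\gamma_iS$ to $G$. Parts (1) and (2) are clear.

Since $Q_0$ has no incoming edges, $S$ occurs on no other right-hand side. The words of $L(H_k)$ therefore have the form $\gamma_Kw$ with $p\mid K$. Such a word lies in $L(H)$ exactly when some multiple of $p$ in $[0,K]$ fits $w$. It lies in $L(H_k)$ exactly when some such multiple fits or is critical. Hence a word of the difference gives a flawless pair with $T\le K$. Conversely, a flawless pair gives the word $\gamma_Tw$ of the difference.

*Case $j>0$.* Take new terminals $\star$, $\diamond$, $z_s$ and new nonterminals $S$, $X$, $Y_{r,s}$, with $r$ modulo $i$ and $s$ modulo $j$. Make $S$ the start symbol and add to $G$ the productions

$$\begin{array}{ll}
\text{(Y1)}& S\to\star\,Y_{1,1}\,z_0\\
\text{(Y2)}& Y_{r,s}\to c_r\,Y_{r+1,s+1}\,z_s\qquad\text{for all }r,s\\
\text{(Y3)}& Y_{1,1}\to c_1\cdots c_i\,Y_{1,1}\,z_j\cdots z_1\\
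\text{(Y4)}& Y_{j,0}\to c_j\,A_0\,\diamond\\[3pt]
\text{(X1)}& S\to\star\,c_1\cdots c_{i-1}\,X\,z_{j-1}\cdots z_0\\
\text{(X2)}& X\to c_0\cdots c_{i-1}\,X\,z_{j-1}\cdots z_0\\
\text{(X3)}& X\to c_0\,A_j\,\diamond .
\end{array}$$

The uneven productions (Y3), (X1), (X2) begin with three different letters, since $i\ge2$. The pairs of (Y4) and (X3) differ, since $0<j<i$. The other new pairs are plainly distinct, and no new production ends in a letter of $\Theta$. This proves (1) and (2).

A derivation enters $G_k$ with a sentential form
$$\star\,c_1\cdots c_N\,[C_{N+1},Q_0]\,\diamond\,z_{\kappa j-1}\cdots z_0,\qquad \kappa\ge1,\quad N=\kappa j+\mu\delta,$$
where $\mu$ counts the applications of uneven productions. There are two routes.

- Through $X$ we obtain exactly the forms with $\mu=\kappa$, that is, $N=\kappa i$.
- Through $Y$ we obtain exactly the forms with $0\le\mu<\kappa$ and $N\equiv j\pmod i$. Indeed, the subscripts of $Y$ count the letters generated on each side, and $1+\mu j\le\kappa j$. Conversely, apply (Y1), then (Y3) $\mu$ times, then (Y2) $(\kappa-\mu)j-1$ times, and finally (Y4).

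Consequently each word of $L(H_k)$ has, for unique $K$, $\kappa$ and body $w$, the form
$$W=\star\,c_1\cdots c_K\;w\;\diamond\,z_{\kappa j-1}\cdots z_0,\qquad K\equiv j\pmod i,\quad\kappa\ge1.$$
The possible values of $t=K-N$ will be called the *offsets* of $W$. They are

- the nonnegative multiples of $i$ of the form $K-\kappa j-\mu\delta$ with $0\le\mu<\kappa$, and
- the number $t^*=K-\kappa j-\kappa\delta=K-\kappa i$, if it is nonnegative.

A word of this form lies in $L(H)$ exactly when some offset fits $w$. It lies in $L(H_k)$ exactly when some offset fits or is critical. Observe that $t^*\equiv j\pmod i$, so $p\nmid t^*$.

Let $W\in L(H_k)\setminus L(H)$. Then no offset fits, and some offset $T$ is critical. By Lemma 3(1), $p\mid T$, so $T=K-\kappa j-\mu_0\delta$ with $0\le\mu_0<\kappa$. Let $t$ be any multiple of $p$ in $[0,T]$. As $\delta\mid T-t$, we have $t=K-\kappa j-\mu\delta$ for an integer $\mu\ge\mu_0$.

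If $\mu\ge\kappa$, then $0\le t\le t^*\le T$. So $t^*$ is an offset, and it fits by Lemma 3(1), a contradiction. Hence $\mu<\kappa$. Then $t$ is an offset and does not fit. Thus $(w,T)$ is flawless, and $T\le K\le\mathrm{len}(W)$.

Conversely, let $(w,T)$ be flawless. Choose $\kappa\equiv1\pmod i$ with $\kappa\delta>T$, and put $K=\kappa j+T$. Then $K\equiv j\pmod i$, and the resulting word $W$ has the offset $T$. Moreover $t^*=T-\kappa\delta<0$. Every offset is therefore of the form $T-\mu\delta$ and is divisible by both $i$ and $\delta$. So it is a multiple of $p$ in $[0,T]$, and it does not fit. Hence $W\in L(H_k)\setminus L(H)$. ∎

We can now complete the classification.

**Theorem 3.** Let $\Omega$ contain a shape $(i,j)$ with $i\ne j$. There are constants $\varepsilon>0$ and $C$ such that, for all sufficiently large $m$,
$$BB(\lfloor\varepsilon m^{1/4}\rfloor)\le\sigma_\Omega(m)\le BB(m^C).$$
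The lower bound remains true with negative examples. It also remains true for grammars with at most three continuing productions of shape other than $(1,1)$, and with at most one if $ij=0$.

*Proof.* By taking mirror images we may assume $i>j$. Take an $r$-state machine that halts after $BB(r)$ steps. Let $M$ simulate it on a folded tape, then return to the first cell and enter $q_f$ for the first time, signalling $0$. This needs $O(r)$ states and a fixed tape alphabet. Then $\nu$ and $\ell$ are $O(r)$, and $\Delta$ has at most $\nu^3$ edges. So $H$ and $H_0$ have $O(r^4)$ terminals.

For a suitable $\varepsilon$ and $r=\lfloor\varepsilon m^{1/4}\rfloor$, both $L(H)$ and $L(H_0)$ thus belong to $TF_\Omega(m)$. By Lemma 4, $L(H)\subsetneq L(H_0)$, and every word of the difference has length at least $BB(r)$. Lemma 1(1) gives all the lower bounds stated.

For the upper bound, let $J=2^{m^{O(1)}}$ bound the number of languages in the class, and let $L\not\subseteq L'$ be two of them. A two-symbol machine with $m^{O(1)}$ states can write down $J$ and the two grammars, search for a shortest word $w\in L\setminus L'$, count to $J\cdot\mathrm{len}(w)$, and halt. Hence $\mathrm{len}(w)\le BB(m^C)/J$ for a constant $C$. Put one such word into $F_L$ for each $L'$, and apply Lemma 1(2). ∎

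For $(i,j)=(1,0)$, the uneven production is $S\to c_0S$. Since it is undecidable whether a given machine signals $0$, Lemma 4 and the proof above give

**Corollary 1.** Consider terminal-fixed even linear grammars in the normal form of [8], extended by one production $S\to cS$, where $S$ is the start symbol. Their equivalence problem is undecidable. No learner for their languages has characteristic samples bounded by a recursive function of the alphabet size.

The growing alphabet can be exchanged for one long production.

**Theorem 4.** There is a fixed terminal-fixed grammar $H$ of the kind in Corollary 1, and a computable sequence of even productions $\pi_k$ of length $O(k+1)$ over its symbols, such that the following hold.

(1) Each grammar $H_k$, obtained by adding $\pi_k$ to $H$, is terminal-fixed.

(2) It is undecidable, given $k$, whether $L(H_k)=L(H)$.

(3) If a learner has characteristic samples for $L(H)$ and all $L(H_k)$, their sizes are not bounded by any recursive function of $k$, even with negative examples.

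*Proof.* Let $M$ signal exactly the members of a recursively enumerable, non-recursive set, keeping its work to the right of the signalled number. Lemma 4 with $(i,j)=(1,0)$ gives (1) and (2).

Suppose that the sizes in (3) had a recursive bound. By Lemma 1(1), a nonempty difference $L(H_k)\setminus L(H)$ would contain a word of recursively bounded length. Testing all words up to that length would contradict (2). ∎

## 6. Concluding remarks

With respect to polynomial characteristic samples, the normal form in Mäkinen's theorem cannot be enlarged by any shape $(i,j)\neq(0,0)$. The lower bounds also pass to every larger class of languages. In particular, the control set of a terminal-fixed linear grammar is a local language, since each continuing production determines which productions may follow it. Requiring a local control set therefore does not help once further shapes are admitted.

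We leave two questions open. The first is whether a single uneven production suffices in Theorem 3 when $i$ and $j$ are both positive. The second concerns sets of shapes without $(1,1)$, which our classification does not cover. The most natural case is that of grammars whose continuing productions are all of the form $A\to aB$ or $A\to Ba$.
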